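# Consistent selection beyond the coherence bound: the minimax radius for approximating Gaussian regression models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider regression with $n$ observations, Gaussian errors of known variance $\sigma^2$, and a dictionary of $M$ functions. The target for selection is the smallest set of functions whose span comes within distance $r$ of the regression function. We assume that this set has at most $k$ elements, each with correlation at most $C/k$ with every other function. We also assume that competing sets miss the regression function by a large constant multiple of $r$, and that the target coefficients are at most $r$ times a power of $M$. When $k$ and $\min(M,n)/k$ grow at least like powers of $M$, we find the order of the smallest radius that permits consistent selection. It is $r^2\asymp\sigma^2\log M/n$ for $C\le 1/2$ and $r^2\asymp\sigma^2\sqrt k\,\log M/n$ for every fixed $C>1/2$. In the second regime best subset selection needs $r^2\gtrsim\sigma^2k\log M/n$, whereas the optimal order is attained by examining only $M^{O(\log M)}$ models. If $C,k\to\infty$ and $\min(M,n)\ge k^2$, the order is $\sigma^2\min(C\sqrt k,k)/n$, up to logarithmic factors.

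## Contents

1. Introduction
   - 1.1. Beyond unique representations
2. Consistent selection via screened least squares
   - 2.1. Main results: the minimax radius
   - 2.2. Proofs of the main results

Appendix

References

## 1. Introduction

This paper determines how closely a regression function can be approximated from an incoherent dictionary if the sparsest approximation is still to be selected consistently. The data are

$$Y_i=f(x_i)+W_i,\qquad 1\le i\le n,$$

where the $x_i$ are distinct design points and the errors are independent $N(0,\sigma^2)$, with $\sigma$ known. We are given a dictionary $\mathcal F=\{f_1,\dots,f_M\}$, whose span need not contain $f$. Following Bunea [3], we wish to select the smallest index set $I^*$ whose span comes within distance $r$ of $f$.

Bunea studies the Lasso, on a random design, at radii $r\gtrsim\sqrt{\log(Mn)/n}$. She assumes that each function indexed by $I^*$ has correlation at most $C/|I^*|$ with all the others, and gives $C=1/45$ as an admissible value. Two questions are set aside there: how large $C$ may be, and which radii are possible. We show that the answer to the second depends sharply on the first.

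Suppose that $|I^*|\le k$ and that these correlations are at most $C/k$. Suppose also that the target is separated from its competitors (Condition (I) below) and has polynomially bounded coefficients. The smallest order of $nr^2/\sigma^2$ at which some procedure is uniformly consistent is then as follows.

| Coherence constant | Critical order of $nr^2/\sigma^2$ |
|---|---|
| $C\le 1/2$ | $\log M$ |
| fixed $C>1/2$ | $\sqrt k\,\log M$ |
| $C\to\infty$ | $\min(C\sqrt k,\,k)$, within a factor $\log^{3/2}M$ |

The first two lines require $k$ and $\min(M,n)/k$ to grow at least like powers of $M$. The third requires $k\to\infty$ and $\min(M,n)\ge k^2$. Under the same assumptions on the target we obtain three further conclusions.

1. The transition is abrupt. The order $\log M$ suffices when the correlations are bounded by $1/(2k)$. If the bound is $1/(2k-1)$, the order $\sqrt{k\log M}$ is already necessary.
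2. Exhaustive search is not optimal. For fixed $C>1/2$, any rule that returns a best-fitting subset of some size, such as AIC or BIC, needs the order $k\log M$. Our procedure gains a factor $\sqrt k$ and examines only $M^{O(\log M)}$ models.
3. The upper bounds hold for all supports and signs, far beyond the usual limit $k\lesssim\sqrt n$. For the union of the spike and real Fourier bases, with $\sqrt n\le k\le n/\log^2M$, they give consistent selection once $r^2\gtrsim\sigma^2(k/n)^{3/2}\log M$.

The earlier results closest to ours fall into three groups.

The first concerns dictionaries whose largest correlation $\mu$ satisfies $(2k-1)\mu<1$. Representations with $k$ terms are then unique ([6], [11]), and the condition cannot be relaxed if all of them are to be recovered [4]. Lasso selection is well understood inside this range ([15], [17]), with constants that deteriorate as $C$ approaches $1/2$. Thus the first line of the table is known in substance for $C<1/2$. We add the endpoint and a constant that does not depend on $C$.

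The second concerns exhaustive search. The standard sufficient condition ([12], [18]) asks a competitor that omits $m$ true variables to have squared approximation error at least of order $m\sigma^2\log M/n$. For a disjoint competitor this is $k\sigma^2\log M/n$. Design-dependent refinements are given in [16]. Best subset selection is minimax optimal under suitable eigenvalue conditions [8], which may fail when $C>1/2$. The idea that a lower bound on the coefficients can be used to improve on it appears in [9], for structural equation models.

The third is the combinatorial study of non-unique sparse approximations begun in [1]. The bounds there count approximations when no dictionary element is shared by many of them. We need a count without that restriction.

The square root in our rate has a familiar source: it is easier to detect a signal in $k$ dimensions than to estimate it ([2]; see [13] for selection among disjoint groups). The work lies in finding how many overlapping models an incoherent dictionary can place in competition, and in preventing all other models from fitting the noise. To our knowledge, the minimax radius was not known for any $C>1/2$.

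### 1.1. Beyond unique representations

Write $\langle g,h\rangle=n^{-1}\sum_i g(x_i)h(x_i)$, let $\|\cdot\|$ be the associated norm, and normalize so that $\|f_j\|=1$. We take $M\ge3$. For $\lambda\in\mathbb R^M$ put $f_\lambda=\sum_j\lambda_jf_j$, and denote its $\ell_p$ norms by $|\lambda|_p$. For an index set $J$, let $V_J$ be the span of $\{f_j:j\in J\}$, let $P_J$ be the projection onto $V_J$, and let

$$d(J)=\|f-P_Jf\|.$$

We assume that $d(J)\le r$ for some $J$. The target of [3] is defined by

$$k^*=\min\{|J|:d(J)\le r\},\qquad I^*=\operatorname{argmin}\{d(J):|J|=k^*\}.\tag{1.1}$$

The functions indexed by $I^*$ are linearly independent, by minimality. We let $\lambda^*$ be the coefficient vector of $P_{I^*}f$.

When $C>1/2$, two different sets of size $k^*$ may represent $f$ exactly, however large their coefficients are. Identifiability must therefore be assumed.

**Condition (I).** For a fixed constant $B\ge120$, every $J\ne I^*$ with $|J|\le k^*$ satisfies $d(J)\ge Br$.

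In words, $I^*$ is the only sparsest approximation at every radius in $[r,Br)$. Since $d(I^*\setminus\{j\})\le r+|\lambda_j^*|$, the condition implies

$$\min_{j\in I^*}|\lambda^*_j|\ge(B-1)r,\tag{1.2}$$

which is Condition (C) of [3].

## 2. Consistent selection via screened least squares

Put $\varepsilon^2=\sigma^2/n$. The procedure uses $r$, $\sigma$, an upper bound $k$ on $k^*$, the constant $C$, and a fixed exponent $a\ge4$. We first discard the functions that are too correlated to belong to the target, and keep the indices

$$\mathcal D=\Big\{i:\max_{j\ne i}|\langle f_i,f_j\rangle|\le C/k\Big\}.$$

Call $J\subseteq\mathcal D$ *credible* if $|J|\le k$ and some vector $\lambda$ with support $J$ satisfies

$$13r\le|\lambda_j|\le M^ar\quad(j\in J),\qquad \max_{j\in\mathcal D}|\langle Y-f_\lambda,f_j\rangle|\le2r.\tag{2.1}$$

For each credible set compute

$$Q(J)=\|Y-P_JY\|^2+\varepsilon^2\dim V_J.\tag{2.2}$$

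A credible set is *accepted* if its value of $Q$ exceeds the minimum over credible sets by at most $2r^2$. Our estimate $\hat I$ is an accepted set of smallest cardinality. If no set is credible, we put $\hat I=\emptyset$.

The correction in (2.2) is half that of Mallows' $C_p$. It makes $Q(J)$ unbiased for $d(J)^2+\sigma^2$, so it measures the quality of the model rather than that of the fitted function. Minimizing $Q$ over all subsets would not work, because a small, nearly correct model can be filled up with variables that fit the noise. The lower bound in (2.1) restricts the comparison to a much smaller family.

### 2.1. Main results: the minimax radius

We work under three assumptions.

**Assumption (A1).** *The errors $W_i$ are independent $N(0,\sigma^2)$, and $\sigma$ is known.*

**Assumption (A2).** *$k^*\le k$ and $|\lambda^*|_\infty\le M^ar$.*

**Assumption (A3).** *$\max_{i\in I^*}\max_{j\ne i}|\langle f_i,f_j\rangle|\le C/k$.*

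**Remark 2.1.** As in [3], correlations between functions outside $I^*$ are unrestricted. The coefficient bound in (A2) holds, for a suitable $a$, if the coefficients are bounded, $r\ge n^{-1/2}$ and $M$ is a power of $n$.

Let $\mathcal M$ be the set of pairs $(\mathcal F,f)$ that satisfy (A2), (A3) and (I), and define

$$\pi(r)=\sup_{\tilde I}\ \inf_{(\mathcal F,f)\in\mathcal M}P(\tilde I=I^*).$$

The supremum is over all selection rules, which may use the dictionary and all the parameters above. Limits are taken as $M\to\infty$, with $n,k,r$ depending on $M$ and with $a,B$ fixed. In the first theorem we assume that, for some fixed $\beta>0$,

$$M^\beta\le k\le M^{-\beta}\min(M,n).\tag{2.3}$$

**Theorem 2.1.** *Assume (A1) and (2.3). Fix $C>0$ and let*

$$\psi=\begin{cases}\log M,&C\le1/2,\\ \sqrt k\,\log M,&C>1/2.\end{cases}$$

*(i) There is a constant $A$, depending only on $C$ and $a$, such that $\pi(r)\to1$ if $r^2\ge A\varepsilon^2\psi$. For $C>1/2$ this is achieved by $\hat I$.*

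*(ii) If $r^2=o(\varepsilon^2\psi)$, then $\pi(r)\to0$.*

*(iii) If the bound in (A3) is replaced by $1/(2k-1)$, then $\pi(r)\to0$ whenever $r^2=o(\varepsilon^2\sqrt{k\log M})$.*

*(iv) Let $C>1/2$ and $r^2=o(\varepsilon^2k\log M)$. There are pairs in $\mathcal M$ for which, with probability tending to one, $I^*$ does not minimize the residual sum of squares among sets of size $k^*$.*

In the second theorem $C$ may depend on $M$.

**Theorem 2.2.** *Assume (A1), let $C\ge1$, and put $H=\min(C^2\log^2M,\ k\log M)$.*

*(i) There is a constant $A$, depending only on $a$, such that $P(\hat I=I^*)\ge1-6/M$ throughout $\mathcal M$ whenever $r^2\ge A\varepsilon^2(\sqrt{kH}+H)$.*

*(ii) If $C,k\to\infty$, $\min(M,n)\ge k^2$ and $r^2=o\big(\varepsilon^2\min(C\sqrt k,k)\big)$, then $\pi(r)\to0$.*

**Remark 2.2.** The two orders in Theorem 2.2 differ by a factor $O(\log^{3/2}M)$. We have not determined the exact logarithmic factor for growing $C$.

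**Remark 2.3.** If only (1.2) is assumed in place of (I), Proposition 2.4 below still gives $|\hat I|\le k^*$ and $d(\hat I)\le3r$. The lower bounds apply to this weaker goal as well, since under (I) only $I^*$ meets it. They are proved for functions $f$ with an exact sparse representation, so they also hold in the linear model.

**Remark 2.4.** For fixed $C$, the credible sets can be found by solving $M^{O(\log M)}$ linear programs. Apply Lemma 3.1 with $z_j=\langle Y,f_j\rangle$, $\rho=3r$ and $L=M^ar$. Thresholding the resulting vectors at $6r$ gives every support and sign pattern that can occur in (2.1). For a given sign pattern, (2.1) is a system of linear inequalities.

The dichotomy persists on Gaussian random designs, with the target defined in the population norm as in [3].

**Corollary 2.3.** *Let the design points be independent copies of $X\sim\nu$, independent of the errors. Let $(f(X),f_1(X),\dots,f_M(X))$ be centered Gaussian with unknown covariance. Use the $L_2(\nu)$ norm in the normalization, in (1.1) and in the definition of $\mathcal M$. If (A1) and (2.3) hold, $k^2\log M=o(n)$, and $C\ne1/2$ is fixed, then the conclusions about $\pi(r)$ in Theorem 2.1(i) and (ii) remain true.*

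### 2.2. Proofs of the main results

We prove two upper bounds and one general lower bound, and then deduce the theorems. The deterministic ingredients are in the Appendix.

We use two standard facts. By [14, Lemma 1], for $t>0$,

$$P\big(\chi^2_m\ge m+2\sqrt{mt}+2t\big)\le e^{-t},\qquad P\big(\chi_m^2\le m-2\sqrt{mt}\big)\le e^{-t}.\tag{2.4}$$

Next, let $T$ be uniform on a finite set $\mathcal B$, and let the laws of the data given $T$ have average Kullback–Leibler divergence at most $\kappa$ from a fixed law. Fano's inequality states that any estimate equals $T$ with probability at most $(\kappa+\log2)/\log|\mathcal B|$.

**Proposition 2.4.** *Assume (A1). Put $K=\max(C,1)$ and $H=\min(K^2\log^2M,\,k\log M)$. Let $r^2\ge A\varepsilon^2(\sqrt{kH}+H)$, with $A$ large enough in terms of $a$. Suppose that $\lambda^\circ$ has support $I\subseteq\mathcal D$ and that*

$$|I|\le k,\qquad\|f-f_{\lambda^\circ}\|\le r,\qquad 13r\le|\lambda_j^\circ|\le M^ar\quad(j\in I).$$

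*Then $|\hat I|\le|I|$ and $d(\hat I)\le3r$, with probability at least $1-6/M$.*

*Proof.* Apply Lemma 3.1 to the Gram matrix $G$ of $\{f_j:j\in\mathcal D\}$, with $z_j=\langle f,f_j\rangle$, $\rho=3r$ and $L=M^ar$. Let $\mathcal L$ consist of the sets $\{j:|u_j|>6r\}$, $u\in\mathcal U$, that have at most $k$ elements. This family is not random. The lemma and the trivial bound $|\mathcal L|\le(M+1)^k$ show that

$$t:=\log|\mathcal L|+\log M\le c_aH$$

for a constant $c_a$. Choose $A$ so that $\varepsilon^2(2\sqrt{kt}+10t)\le r^2/4$.

The event $\mathcal E=\{\max_j|\langle W,f_j\rangle|\le r\}$ has probability at least $1-2/M$. On $\mathcal E$ the set $I$ is credible, as witnessed by $\lambda^\circ$. Also, every $\lambda$ satisfying (2.1) has $|G\lambda-z|_\infty\le3r$, and so lies within $6r$ of some $u\in\mathcal U$ in the sup norm. Its non-zero entries have magnitude at least $13r$, so its support is $\{j:|u_j|>6r\}$. Thus, on $\mathcal E$, all credible sets belong to $\mathcal L$.

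For any $J$,

$$Q(J)-\|W\|^2-d(J)^2=2\langle W,f-P_Jf\rangle-\big(\|P_JW\|^2-\varepsilon^2\dim V_J\big).$$

By the Gaussian tail bound, (2.4) and a union bound, with probability at least $1-4/M$ the right side is bounded in absolute value, for all $J\in\mathcal L$, by

$$2\varepsilon d(J)\sqrt{2t}+\varepsilon^2(2\sqrt{kt}+2t)\le\frac{d(J)^2+r^2}{4}.$$

On the intersection of the two events, $Q(I)\le\|W\|^2+3r^2/2$, while every credible $J$ has

$$Q(J)\ge\|W\|^2+\tfrac34d(J)^2-\tfrac14r^2.$$

Hence $I$ is accepted, and $|\hat I|\le|I|$. Finally, $Q(\hat I)\le Q(I)+2r^2$ gives $d(\hat I)^2\le5r^2$. □

For $C\le1/2$ we use a different rule, built from pairwise tests between convex hypotheses as in [10]. We make no claim about its running time.

**Proposition 2.5.** *Assume (A1), $C\le1/2$ and $r^2\ge104\,\varepsilon^2\log M$. There is a rule with the following property. If $\lambda^\circ$ has support $I\subseteq\mathcal D$, with $|I|\le k$, $\|f-f_{\lambda^\circ}\|\le r$ and $\min_{j\in I}|\lambda_j^\circ|\ge112r$, then the rule selects $I$ with probability at least $1-1/M$.*

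*Proof.* A *pattern* is a vector $s\in\{0,1,-1\}^{\mathcal D}$ with at most $k$ non-zero entries. Define

$$\mathcal K_s=\{f_\lambda:\operatorname{sign}\lambda=s,\ |\lambda_j|\ge112r\text{ whenever }s_j\ne0\},\qquad\delta(s,s')=\|f_{s-s'}\|.$$

By Lemma 3.2, distinct patterns have $\delta(s,s')\ge1/2$, and the polyhedra $\mathcal K_s$ and $\mathcal K_{s'}$ are at distance at least $8r\delta(s,s')$. Consider the hyperplane that perpendicularly bisects a shortest segment between them. Say that $s$ beats $s'$ if $Y$ lies strictly on the side containing $\mathcal K_s$. The rule returns the support of the pattern that beats all others, if there is one.

Let $s=\operatorname{sign}\lambda^\circ$ and write $\delta=\delta(s,s')$. Since $f$ is within $r$ of $\mathcal K_s$, it lies on the correct side of the hyperplane, at distance at least $4r\delta-r\ge2r\delta$. So $s$ fails to beat $s'$ with probability at most $\exp(-2r^2\delta^2/\varepsilon^2)$.

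Group the patterns $s'$ according to $t=\lceil\delta^2\rceil$, and note that $\delta^2\ge t/4$. By Lemma 3.2 the total error probability is at most

$$\sum_{t\ge1}M^{50t}\exp\big(-tr^2/(2\varepsilon^2)\big)\le\sum_{t\ge1}M^{-2t}\le1/M.\qquad\square$$

The lower bounds come from dictionaries in which one function has many sparsest representations. The *coherence* of a collection of unit vectors $f_j$ is the largest absolute inner product between two of them. Call a family $\mathcal B$ of index sets of common size $m\in[k/2,k]$ *ambiguous* if

- (a) the sum $g=\sum_{j\in T}f_j$ is the same for all $T\in\mathcal B$;
- (b) $g$ is at distance at least $k^{-3}$ from $V_J$ whenever $|J|\le m$ and $J\notin\mathcal B$;
- (c) $|T\setminus T'|\ge m/100$ for distinct $T,T'\in\mathcal B$.

Any collection of fewer than $\min(M,n)$ unit vectors can be realized as functions on the design points. We complete it to a dictionary of size $M$ by adding copies of one unit vector orthogonal to all of them. This is allowed by (A3), and the added functions play no role in approximating $f$.

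**Proposition 2.6.** *Assume (A1). Suppose that a collection of fewer than $\min(M,n)$ unit vectors has coherence at most $C'/k$, with $C'\le C$, and has an ambiguous family $\mathcal B$ such that*

$$|\mathcal B|\to\infty,\qquad\max(C'^2,\log|\mathcal B|)\le10^{-4}k.$$

*If $r^2=o\big(\varepsilon^2\sqrt{k\log|\mathcal B|}\big)$, then $\pi(r)\to0$.*

*Proof.* Draw $T$ uniformly from $\mathcal B$. Let $\zeta$ vanish outside $T$ and have independent $N(0,\eta^2)$ entries on $T$. Put

$$f=\tau g+f_\zeta,\qquad\tau=k^4r/2,\qquad\eta^2=1600B^2r^2/k.$$

We first check that, with probability tending to one, this gives a pair in $\mathcal M$ with $I^*=T$. Clearly $d(T)=0$. Both $\|f_\zeta\|$ and $|\zeta|_2$ are $O_P(r)$. So, with probability tending to one, the coefficients are at most $k^4r\le M^ar$ in absolute value, and (b) gives

$$d(J)\ge kr/2-\|f_\zeta\|\ge Br\qquad\text{for all }J\notin\mathcal B\text{ with }|J|\le m.$$

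Now let $T'\in\mathcal B\setminus\{T\}$. By (a), $d(T')$ is the distance from $f_\zeta$ to $V_{T'}$. The Gram matrix of $T\cup T'$ is within $2C'$ of the identity in Frobenius norm, so it has at most $16C'^2$ eigenvalues below $1/2$. If $N$ is the span of the corresponding eigenvectors, then $\|f_h\|^2\ge\frac12\operatorname{dist}(h,N)^2$ for all $h$ supported on $T\cup T'$.

Apply this to $h=\zeta-\lambda$, with $\lambda$ supported on $T'$, and keep only the coordinates in $T\setminus T'$. These do not depend on $\lambda$. It follows that $2d(T')^2/\eta^2$ is at least a chi-square variable with at least $k/200-16C'^2\ge k/400$ degrees of freedom. By (2.4),

$$d(T')^2\ge\eta^2k/1600=B^2r^2$$

except with probability $e^{-k/6400}$. The union bound over $T'$ tends to zero, which completes the check.

It remains to show that $T$ cannot be recovered. Given $T$, the data are Gaussian with mean $\tau g$. Let $G_T$ be the Gram matrix of $T$, and let $\gamma_i$ be the eigenvalues of $\eta^2G_T/\varepsilon^2$. The divergence from the law of $\tau g+W$ is

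$$\frac12\sum_i\{\gamma_i-\log(1+\gamma_i)\}\le\frac{\eta^4}{4\varepsilon^4}\|G_T\|_F^2\le\frac{\eta^4(k+C'^2)}{4\varepsilon^4}=O\Big(\frac{r^4}{k\varepsilon^4}\Big).\tag{2.5}$$

This is $o(\log|\mathcal B|)$, and Fano's inequality finishes the proof. □

*Proof of Theorem 2.1.* Part (i) follows by taking $\lambda^\circ=\lambda^*$ and using (1.2). For $C\le1/2$ apply Proposition 2.5. For $C>1/2$ apply Proposition 2.4, noting that $\sqrt{kH}+H=O(\sqrt k\log M)$ by (2.3). Under (I), the only set $J$ with $|J|\le k^*$ and $d(J)\le3r$ is $I^*$.

For (ii) with $C\le1/2$, take $\min(M,n)-1$ orthonormal functions and $f=Brf_j$, with $j$ uniform. The divergence from pure noise is $B^2r^2/(2\varepsilon^2)=o(\log M)$, so Fano's inequality applies. For $C>1/2$, combine Proposition 2.6 with Lemma 3.4(i). Part (iii) follows in the same way from Lemma 3.4(ii).

For (iv), choose $0<\alpha\le1/4$ with $1/(2-\alpha)<C$, and let $k'=\lceil(1-\alpha)k\rceil$. Take $k+k'$ unit vectors with common inner product $-1/(k+k'-1)$, and split their indices into sets $I$ and $I'$ of sizes $k$ and $k'$. These vectors sum to zero, their coherence is at most $C/k$ for large $k$, and

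$$\min_t|h-t\mathbf 1|_2^2\le\|f_h\|^2\le2|h|_2^2.\tag{2.6}$$

Add $\lfloor kM^{\beta/2}\rfloor$ orthonormal functions orthogonal to them. Let $f=f_\lambda$, where $\lambda$ is supported on $I$ and takes there the two values $3Br\pm2Br/\sqrt k$, each at least $(k-1)/2$ times.

We verify (I) by means of (2.6). A set $J\ne I$ with $|J|\le k$ omits an element of $I$. If it also omits an element of $I'$, then for any $\lambda'$ supported on $J$, two entries of $\lambda-\lambda'$ differ by at least $2Br$. Hence $d(J)\ge Br$. If instead $J\supseteq I'$, it omits at least $k/8$ indices carrying each of the two values. Hence $d(J)^2\ge(k/4)(4B^2r^2/k)=B^2r^2$. Thus the pair belongs to $\mathcal M$ and $I^*=I$.

Since $\sum_{j\in I}f_j\in V_{I'}$, (2.6) also gives $d(I')^2\le8B^2r^2$. Therefore

$$\|Y-P_{I'}Y\|^2-\|Y-P_IY\|^2=O_P(r^2+k\varepsilon^2)=o_P(\varepsilon^2k\log M).$$

The number of added orthonormal functions with $\langle Y,f_j\rangle^2\ge(\beta/2)\varepsilon^2\log M$ is binomial with mean $kM^{\beta/4-o(1)}$. It exceeds $k$ with probability tending to one. Joining $k-k'$ of these functions to $I'$ lowers the squared residual norm by at least $(k-k')(\beta/2)\varepsilon^2\log M$. The resulting set has size $k$ and fits better than $I$. □

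*Proof of Theorem 2.2.* Part (i) follows from Proposition 2.4, (1.2) and (I). Part (ii) follows from Proposition 2.6 and Lemma 3.4(iii). □

*Proof of Corollary 2.3.* On an $m$-dimensional space of jointly Gaussian centered variables, the ratio of the empirical norm to the $L_2(\nu)$ norm is uniformly within $(\sqrt m+x)/\sqrt n$ of one, except with probability $2e^{-x^2/2}$ [5, Theorem II.13]. Apply this to each space spanned by $f$ and $V_J$, $|J|\le k$, with $x^2=6k\log M$. Apply it also to each span of two dictionary elements, with $x^2=6\log M$.

With probability tending to one, the norms then agree up to a factor $1+o(1)$ on the first spaces, and all sample correlations are within $o(1/k)$ of their population values. Rescale the dictionary to have unit empirical norms and condition on the design. Proposition 2.5, if $C<1/2$, or Proposition 2.4, if $C>1/2$, now applies with radius $1.05r$ and coherence constant $1/2$ or $C+1$, respectively. This gives the upper bounds.

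For the lower bounds, use the Gram matrices constructed above as covariance matrices. Membership in $\mathcal M$ is verified as before. Given the design, $G_T$ in (2.5) is replaced by the sample Gram matrix, whose squared Frobenius norm has expectation at most $k+C'^2+2k^2/n=O(k)$. The average divergence in the orthonormal example is unchanged. □

## Appendix

The first lemma limits the number of credible sets. Its proof combines Maurey's sampling argument with the perceptron update. Both are standard tools for covering numbers of linear classes; see [19]. We use the first on coordinates that have not yet been located and the second on those that have, which keeps the total cost over all scales small.

**Lemma 3.1.** *Let $G=\mathrm{Id}+\Delta$ be a square matrix of order at most $M$, with $|\Delta_{ij}|\le\mu=K/k$ for some $K\ge1$. Let $z$ be a vector and $0<\rho\le L$. There is an explicitly enumerable set $\mathcal U$ of vectors, with*

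$$\log|\mathcal U|\le cK^2\log M\,\log(ML/\rho)$$

*for an absolute constant $c$, that has the following property. If $\lambda$ has at most $k$ non-zero entries, $|\lambda|_\infty\le L$ and $|G\lambda-z|_\infty\le\rho$, then $|\lambda-u|_\infty\le2\rho$ for some $u\in\mathcal U$.*

*Proof.* Put $s^*=\lceil\log_2(L/\rho)\rceil$ and $\tau_s=2^{s^*-s+1}\rho$ for $0\le s\le s^*$. Given $\lambda$, we construct vectors $u^s$ with $|u^s-\lambda|_\infty\le\tau_s$, starting from $u^0=0$. We then count the possible values of $u^{s^*}$.

Let $s<s^*$, and write $u=u^s$ and $\tau=\tau_s\ge4\rho$. The set $S=\{j:|u_j|>\tau\}$ is contained in the support of $\lambda$. Decompose

$$\lambda=u1_S+h+w,\qquad h=(\lambda-u)1_S,\qquad w=\lambda1_{S^c}.$$

Then $|h|_2^2\le k\tau^2$ and $|w|_\infty\le2\tau$. We will choose $\hat h$ and $\hat w$ so that $|\Delta(h-\hat h)|_\infty$ and $|\Delta(w-\hat w)|_\infty$ are at most $\tau/8$. The vector

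$$u^{s+1}=z-\Delta(u1_S+\hat h+\hat w)$$

then satisfies $|u^{s+1}-\lambda|_\infty\le\rho+\tau/4\le\tau/2$, as required.

To find $\hat h$, let $b_j$ be the $j$th row of $\Delta$ restricted to $S$, so that $|b_j|_2^2\le\mu^2k$. Start with $\hat h=0$. As long as $\pm b_j\cdot(h-\hat h)>\tau/8$ for some $j$ and some sign, add $\pm\tau b_j/(8\mu^2k)$ to $\hat h$. Each update lowers $|h-\hat h|_2^2$ by at least $\tau^2/(64\mu^2k)$. There are therefore at most $64K^2$ updates, each specified by a signed index.

To find $\hat w$, let $q=\lceil8\mu|w|_1/\tau\rceil$. If $q\le1$, take $\hat w=0$. Otherwise let $\xi$ equal $(q\tau/8\mu)\operatorname{sign}(w_j)e_j$ with probability $8\mu|w_j|/(q\tau)$, for each $j$, and zero with the remaining probability. Then $E\xi=w$ and $|\Delta\xi|_\infty\le q\tau/8$. By Hoeffding's inequality and a union bound, the average of $\lceil2q^2\log(4M)\rceil$ independent copies of $\xi$ is a suitable $\hat w$ with probability at least $1/2$. Fix one such realization.

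Write $w^s$ and $q_s$ for the values at stage $s$. Coordinate $j$ contributes to $w^s$ only if $\tau_s\ge|\lambda_j|/2$. Summing geometric series gives $\sum_s|w^s|_1/\tau_s\le4k$. If $q_s\ge2$, then $q_s\le16\mu|w^s|_1/\tau_s$, so these $q_s$ sum to at most $64K$. The total number of draws is thus $O(K^2\log M)$.

Consequently $u^{s^*}$ is determined by a word of length $O(K^2s^*+K^2\log M)$ whose letters are signed indices, a zero and a separator. The value of $q_s$, when needed, is read off from the number of draws at stage $s$. Let $\mathcal U$ consist of the vectors produced by all such words. □

The next lemma uses the notation of the proof of Proposition 2.5.

**Lemma 3.2.** *Let $C\le1/2$ and let $s\ne s'$ be patterns. Then $\delta(s,s')\ge1/2$, and the distance between $\mathcal K_s$ and $\mathcal K_{s'}$ is at least $8r\delta(s,s')$. For each $s$ and each integer $t\ge1$, at most $M^{50t}$ patterns $s'$ satisfy $\delta(s,s')^2\le t$.*

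*Proof.* For $h$ supported on at most $2k$ elements of $\mathcal D$, the correlation bound gives

$$\Big(1+\frac1{2k}\Big)|h|_2^2-\frac{|h|_1^2}{2k}\le\|f_h\|^2\le2|h|_2^2.\tag{3.1}$$

Put $v=s-s'$ and $\delta=\|f_v\|$. Let $U$ be the union of the two supports, $u=|U|$, and let $w$ be the size of their intersection, so that $u+w\le2k$. Let $m$ be the number of places where $s$ and $s'$ differ. By (3.1),

$$\delta^2\ge\frac{2k+1-u}{2k}\,m.$$

If $u\le3k/2$, this is at least $m/4$. If $u>3k/2$, then $m\ge u-w>k$, and it is at least $(w+1)/2$. In both cases

$$\delta^2\ge\tfrac14\min(m,w+1)\ge\tfrac14.\tag{3.2}$$

Consider the patterns within squared distance $t$ of $s$. Any two of them are within squared distance $4t$ of each other. By (3.2), if two of them share $16t$ support elements, they differ in at most $16t$ places. Those with at least $16t$ support elements therefore number at most $M^{16t}(2M+1)^{16t}$. The others number at most $(2M+1)^{16t}$. The total is at most $M^{50t}$.

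Finally, let $\lambda$ and $\lambda'$ be coefficient vectors as in the definitions of $\mathcal K_s$ and $\mathcal K_{s'}$, and put $h=(\lambda-\lambda')/(112r)$. We must show that $\delta\le14\|f_h\|$. Note that $|h_j|\ge1$ wherever $s_j\ne s_j'$. If $u\le3k/2$, (3.1) gives $\|f_h\|^2\ge m/4$ and $\delta^2\le8m$, which suffices.

If $u>3k/2$, then $b:=|h|_1/(2k)\ge1/2$, and (3.1) gives

$$\|f_h\|^2\ge|h|_2^2-2kb^2=\sum_{j\in U}(|h_j|-b)^2+(2k-u)b^2.$$

On the symmetric difference of the supports, $v_j=\operatorname{sign}h_j$, so $(h_j-bv_j)^2=(|h_j|-b)^2$. On the intersection, $(h_j-bv_j)^2\le2(|h_j|-b)^2+18b^2$. Since $w\le2k-u$, we obtain $|h-bv|_2^2\le18\|f_h\|^2$. By (3.1), $\|f_h-bf_v\|\le6\|f_h\|$. Hence $b\delta\le7\|f_h\|$. □

It remains to construct ambiguous families. We start from small systems and enlarge them by replication. A *transversal* of a partition is a set with exactly one element in each cell.

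**Lemma 3.3.** *Let $k\ge9$, and let a finite set $\Omega$ be partitioned into $k_0\le k$ cells. Let $\Gamma_0=\mathrm{Id}+\Delta_0$ be a positive semidefinite matrix indexed by $\Omega$, with constant diagonal in $[1,2]$. Suppose that the entries of $\Delta_0$ are at most $C_0/k_0$ in absolute value and are integer multiples of $1/\kappa$, for a positive integer $\kappa\le2k_0$.*

*Let $\mathcal B_0\ne\emptyset$ be the set of all transversals $T$ for which $\Gamma_01_T$ equals a given vector. Suppose that distinct members of $\mathcal B_0$ differ in at least $k_0/100$ cells, and put $R=\lfloor k/k_0\rfloor$. Then there are $R|\Omega|$ unit vectors, with coherence at most $C_0/(k_0R)+k^{-2}$, that have an ambiguous family of cardinality $|\mathcal B_0|$.*

*Proof.* Take $R$ copies of $\Omega$ with their partitions. This gives $m=k_0R\in[k/2,k]$ cells. Let $Z$ be the matrix whose entry is $1$ for two elements of the same cell and $0$ otherwise, and put

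$$\Gamma_1=\mathrm{Id}+\Delta_0\otimes\frac{\mathbf 1\mathbf 1'}{R},\qquad\Gamma=\Gamma_1+k^{-2}Z.$$

The matrix $\Gamma_1$ acts as $\Gamma_0$ on vectors that are the same in all copies, and as the identity on their orthogonal complement. So it is positive semidefinite, and its kernel consists of the replicated elements of the kernel of $\Gamma_0$.

The diagonal of $\Gamma$ is a constant $\gamma\in[1,3]$. Take unit vectors with Gram matrix $\Gamma/\gamma$, and let $\mathcal B$ consist of the replicated members of $\mathcal B_0$. The coherence bound and properties (a) and (c) follow directly.

For (b), fix $T\in\mathcal B$, and let $\lambda$ be supported on $J\notin\mathcal B$, with $|J|\le m$. Put $e^2=(\lambda-1_T)'\Gamma(\lambda-1_T)$. We show that $e\ge1/(5k^2)$, for which we may assume $e<1/k$.

The term $k^{-2}Z$ shows that the vector of cell sums of $\lambda$ is within Euclidean distance $ke<1$ of $\mathbf 1$. Hence $J$ meets every cell and is a transversal, and $|\lambda-1_J|_2\le ke$. Since $J\notin\mathcal B$, the integer vector $v=1_J-1_T$ is not in the kernel of $\Gamma_1$. Thus $v'\Gamma_1v$ is a positive integer multiple of $1/(\kappa R)$, and is at least $1/(2k)$. The triangle inequality for the seminorm defined by $\Gamma_1$ gives

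$$(2k)^{-1/2}\le e+\sqrt2\,|\lambda-1_J|_1\le3k^{3/2}e.$$

So $e\ge1/(5k^2)$, and $\|f_\lambda-g\|=e/\sqrt\gamma\ge k^{-3}$. □

The first construction below uses Lagrangian subspaces of a finite symplectic space. Their role as small dependent sets in equiangular frames is described in [7].

**Lemma 3.4.** *In each of the following cases, for large $M$, there is a collection of fewer than $\min(M,n)$ unit vectors with an ambiguous family $\mathcal B$ and the stated properties.*

*(i) Under (2.3), for fixed $C>1/2$: the coherence is at most $C/k$, and $\log|\mathcal B|\asymp\log^2M$.*

*(ii) Under (2.3): the coherence is $1/(2k-1)$, and $\log|\mathcal B|\asymp\log M$.*

*(iii) If $h=\min(C^2,k)\to\infty$ and $\min(M,n)\ge k^2$: the coherence is at most $\sqrt h/(100k)$, and $ch\le\log|\mathcal B|\le10^{-4}h$ for an absolute constant $c>0$.*

*Proof.* (i) Choose a prime $p$ with $p/(2p-2)<C$, and let $\ell$ be the largest integer with $p^\ell\le M^{\beta/2}$. Equip $\mathbb F_p^\ell\times\mathbb F_p^\ell$ with the non-degenerate form

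$$\omega\big((u,b),(v,c)\big)=b\cdot v-c\cdot u.$$

Let $S$ be the matrix indexed by the projective points of this space, with entry $1$ where $\omega=0$ and $0$ elsewhere. Its rows are the indicators of distinct hyperplanes. Counting the points on one hyperplane and on two gives

$$S^2=p^{2\ell-2}\,\mathrm{Id}+\frac{p^{2\ell-2}-1}{p-1}\mathbf 1\mathbf 1'.$$

Thus $S$ has eigenvalues $\pm p^{\ell-1}$ on $\mathbf 1^\perp$. Its constant row sum is less than half the number of points. With $\theta=p^{\ell-1}-1$, the matrix

$$\Gamma_0=\theta^{-1}\Big(p^{\ell-1}\mathrm{Id}-S+\tfrac12\mathbf 1\mathbf 1'\Big)$$

is therefore positive semidefinite. All entries of $\Gamma_0-\mathrm{Id}$ equal $\pm1/(2\theta)$, with the positive sign on the diagonal.

Restrict $\Gamma_0$ to the set $\Omega$ of points $(u,b)$ in which $u\ne0$ has first non-zero coordinate $1$. Partition $\Omega$ according to $u$ into $k_0=(p^\ell-1)/(p-1)$ cells. Each symmetric $\ell\times\ell$ matrix $\Phi$ over $\mathbb F_p$ defines a transversal $T_\Phi=\{(u,\Phi u)\}$, and

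$$\omega\big((u,b),(v,\Phi v)\big)=(b-\Phi u)\cdot v.$$

Hence $S1_{T_\Phi}$ equals $k_0$ on $T_\Phi$ and $k_0-p^{\ell-1}$ on the rest of $\Omega$. It follows that $\Gamma_01_{T_\Phi}$ does not depend on $\Phi$.

Conversely, suppose that a transversal $T=\{(u,b_u)\}$ gives the same vector. Then $S1_T=k_0$ on $T$, which means that $b_u\cdot v=b_v\cdot u$ for all $u,v$. The matrix $\Phi$ with columns $b_{e_1},\dots,b_{e_\ell}$ is then symmetric, and taking $v=e_i$ shows that $b_u=\Phi u$. So $\mathcal B_0$ consists exactly of the $p^{\ell(\ell+1)/2}$ sets $T_\Phi$. Two of them differ in at least $p^{\ell-1}\ge k_0/2$ cells.

Apply Lemma 3.3 with $\kappa=2\theta$ and $C_0=k_0/(2\theta)$. Here $C_0\to p/(2p-2)<C$, and $k_0R/k\to1$ because $k_0\le\sqrt k$. So the coherence is eventually at most $C/k$. The number of vectors is $Rk_0p^\ell\le kM^{\beta/2}$, and $\log|\mathcal B|\asymp\ell^2\asymp\log^2M$.

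(ii) Let $\mu=1/(2k-1)$, and take $\lfloor M^{\beta/2}\rfloor$ disjoint groups of $k$ unit vectors. Let the inner product of two distinct vectors be $-\mu$ within a group and $\mu$ across groups. If $\bar v_T$ denotes the mean of $v$ on group $T$, the corresponding quadratic form is

$$\|f_v\|^2=(1+\mu)\sum_T\sum_{j\in T}(v_j-\bar v_T)^2+\mu\Big(\sum_jv_j\Big)^2.$$

It is non-negative, so such vectors exist, and the groups satisfy (a) and (c).

Suppose that $|J|\le k$ and $J$ is not a group. Any $\lambda$ supported on $J$ has a zero in each group, and at most $k$ of its group means are non-zero. With $s=\sum_T\bar\lambda_T$,

$$\|f_\lambda-g\|^2\ge\sum_T\bar\lambda_T^2+\mu k^2(s-1)^2\ge\frac{s^2+(s-1)^2}{k}\ge\frac1{2k}.$$

This proves (b).

(iii) Let $N$ be the largest multiple of $4$ with $N\log N\le10^{-8}h$, and let $D=N/4$. Take $k_0=N$ cells, each containing $N$ independent vectors uniform on $\{\pm D^{-1/2}\}^D$. Let $\Gamma_0$ be their Gram matrix. By Hoeffding's inequality, with probability at least $1-1/N$ their coherence is at most $C_0/N$, where $C_0=\sqrt{40N\log N}$.

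There are at most $N^{3w}$ ways to choose $w$ cells and an ordered pair of distinct elements in each. For any such choice, the sums of the first and of the second elements coincide with probability

$$\Big(\binom{2w}{w}4^{-w}\Big)^D\le(2w)^{-N/8}.$$

The function $3w\log N-(N/8)\log(2w)$ is convex in $w$. For large $N$ it is at most $-N/20$ at both $w=1$ and $w=N/100$. So, with probability tending to one, distinct transversals with the same sum differ in more than $N/100$ cells. Fix a realization with both properties.

There are $N^N$ transversals and at most $(N+1)^{N/4}$ possible sums. Some sum is therefore shared by at least $N^{N/2}$ transversals; let $\mathcal B_0$ be the set of all transversals with that sum. Two transversals have the same sum exactly when they have the same value of $\Gamma_01_T$.

Lemma 3.3, with $\kappa=D$, now gives at most $Nk<k^2$ vectors, with coherence at most $3C_0/k\le\sqrt h/(100k)$. Finally, $\frac12N\log N\le\log|\mathcal B|\le N\log N$. □
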